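# Treewidth Cannot Be Approximated by Online Triangulation

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that grows a graphical model edge by edge can certify that inference remains tractable by growing a triangulation alongside it. Elidan and Gould (2008) do this with updates that raise the width by at most one. We ask whether any rule that only adds edges can keep the width close to the true treewidth, and show that none can, whatever its running time. For every ε > 0, every deterministic rule can be forced to width $n^{1-\varepsilon}$ on an $n$-vertex graph of treewidth $O(\log(1/\varepsilon))$. The best deterministic competitive ratio is $n$ up to logarithmic factors, which is also the ratio of the complete graph. Randomized rules can be forced to width $(\log n/\log k)^{\Omega(\log k)}$ on graphs of treewidth $k$, so they cannot guarantee width polynomial in $k$ and $\log n$. Randomization nevertheless gives an exponential improvement at treewidth two, where deterministic rules need width $\Omega(n^{1/3})$ and a simple randomized rule achieves $O(\log n)$.

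**Keywords:** Bayesian networks, structure learning, bounded treewidth, triangulation, online algorithms

## 1. Introduction

The cost of exact inference in a graphical model is governed by the largest clique in a triangulation of its graph. A structure learning algorithm with an inference budget must therefore keep track of a good triangulation while the graph changes. If that triangulation is much wider than necessary, the algorithm rejects models that it could have afforded.

For the trees of Chow and Liu (1968) no triangulation is needed. For richer models, Bach and Jordan (2002) rely on triangulation heuristics as the search proceeds. Elidan and Gould (2008) observed that such estimates can jump after a single edge addition. They proposed to keep one triangulation throughout the search and to augment it whenever the network grows. Each of their updates raises the width by at most one. They also showed by example that a choice which is harmless now can be costly later, and for this reason refined their single-source update into one that zig-zags across cut-vertices.

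A bound on each step does not control the error that accumulates over many steps. One would like an update rule whose width stays close to the treewidth of the current model. Such a rule exists in hindsight, since an optimal triangulation of the final graph serves for all the earlier ones. The question is whether one can do nearly as well without knowing which edges will come.

We show that one cannot. Every deterministic rule can be driven to an almost linear clique by a graph of constant treewidth, and every randomized rule loses a factor polynomial in the number of vertices. These bounds use no complexity assumption. They rest on the fact that a rule can be made to place many fill edges across a separator of size two. The fill edges then provide connectivity that the graph itself does not have, and we assemble them into a highly connected network. On the positive side, a single-source update with a *random* source has logarithmic width at treewidth two, exponentially better than any deterministic rule.

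Section 2 gives the background and Section 3 states the results. We prove the deterministic lower bound in Section 4 and the randomized one in Section 5. Section 6 treats treewidth two, and Section 7 discusses related work and open questions.

## 2. Background

We first collect the graph theory that we need and then define the online problem. Logarithms are to base two, and $[r]=\{1,\dots,r\}$.

### 2.1 Triangulations and Treewidth

A *tree-decomposition* of a graph is a tree whose nodes carry vertex sets, called *bags*. Every edge must lie in a bag, and the bags containing any one vertex must form a nonempty subtree. Its width is the largest bag size minus one, and the treewidth $\mathrm{tw}(G)$ is the smallest possible width. A graph is *chordal* if it has no induced cycle of length four or more. We use the following standard facts (see Diestel, 2005).

- **(F1)** A chordal graph has a tree-decomposition whose bags are cliques, and its minimal separators are cliques. Chordality is preserved by deleting vertices and by contracting edges.
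- **(F2)** Every cycle of a chordal graph, viewed as a convex polygon, has a triangulation by non-crossing diagonals that are edges of the graph.
- **(F3)** Suppose that every two of some connected vertex sets intersect or are joined by an edge. Then every tree-decomposition has a bag that meets them all.
- **(F4)** For every vertex set $W$, every tree-decomposition has a bag whose removal leaves no component with more than half of $W$.
- **(F5)** Treewidth does not increase under taking minors. Outerplanar graphs have treewidth at most two, $K_4$ has treewidth three, and the $M\times M$ grid has treewidth $M$ for $M\ge2$.

### 2.2 Online Triangulation

**Definition 2.1:** The edges of a graph $G$ on $n$ vertices are presented one at a time. An *online triangulation procedure* maintains a chordal graph $H$ on the same vertices. The graph $H$ must contain all edges presented so far, and no edge is ever removed from it. The *width* of the procedure is the final value of $\mathrm{tw}(H)$. Its *competitive ratio* is the worst ratio of its expected width to $\mathrm{tw}(G)$. ∎

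The procedure may know $n$ and a bound on $\mathrm{tw}(G)$, and may use unlimited time. The edge sequence is fixed before the procedure makes any random choice. A deterministic procedure can be simulated, so in that case we may describe the sequence by an adversary who inspects $H$.

The treewidth of a Bayesian network is that of its moral graph, in which every node forms a clique with its parents.

**Observation 2.2:** Lower bounds for online triangulation apply to moralized triangulations of a growing Bayesian network, even with at most two parents per node. To present an edge $uv$, take an unused variable $w$ and add the arcs $u\to w$ and $v\to w$. The moral graph has treewidth at most $\max\{2,\mathrm{tw}(G)\}$, and its triangulations restrict to triangulations of $G$. This costs one variable per edge.

## 3. The Limits of Online Triangulation: Overview

Our main result concerns deterministic procedures, which include both updates of Elidan and Gould (2008).

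**Theorem 3.1:** There are constants $c>0$ and $k_0$ such that the following holds for all $k\ge k_0$ and all large $n$. For every deterministic procedure there is a sequence of $O(n)$ edges on $n$ vertices, forming a graph of treewidth at most $k$, on which the width is
$$\Omega\!\left(n^{1-2^{-ck}}/\log n\right).$$

Taking $k=\Theta(\log\log n)$ forces width $\Omega(n/\log n)$. The optimal deterministic competitive ratio therefore lies between $\Omega(n/(\log n\log\log n))$ and $n$.

**Theorem 3.2:** There are constants $c>0$ and $k_0$ such that the following holds whenever $k_0\le k\le n^c$. For every randomized procedure there is an edge sequence on $n$ vertices, forming a graph of treewidth at most $k$, on which with probability at least $0.99$ the width is at least
$$(\log n/\log k)^{c\log k}.$$

For $k=n^\beta$ this bound is $k^{c\log(1/\beta)}$. Letting $\beta$ be a small constant shows that no procedure guarantees width polynomial in $k$ and $\log n$, and that the randomized competitive ratio is $n^{\Omega(1)}$.

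Forests need no fill edges, so treewidth two is the first nontrivial case.

**Theorem 3.3:** Every deterministic procedure has width $\Omega(n^{1/3})$ on some sequence that forms an outerplanar graph. There is a polynomial-time randomized procedure with expected width at most $2\log(n+1)+1$ on every sequence of treewidth at most two.

The next three sections prove these theorems in turn.

## 4. Deterministic Procedures

We begin with a gadget that forces a large matching of fill edges across a small separator. We then show how to connect gadgets while keeping the treewidth small, and finally arrange their matchings into a butterfly network.

### 4.1 Hidden Matchings

We use the following operation on a presented cycle. Initially all its vertices are *live*. To *retire* some of them, we declare them no longer live and present any missing edges between cyclically consecutive live vertices. The live vertices then form a cycle again. The presented edges never cross, so the graph remains outerplanar.

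**Lemma 4.1:** (Hidden Matching). For every $m\ge1$, the adversary can present an outerplanar graph $\Gamma$ on $6m+3$ unused vertices with the following property. Its vertices split into two sets $X,Y$ and two *gates*, such that $\Gamma$ has no edge between $X$ and $Y$, while $H$ has a matching of size $m$ between them.

**Proof:** Present a cycle made of three arcs with $2m+1$ vertices each, and play $2m$ rounds. In each round the live parts of the arcs are connected and pairwise joined by edges. By (F1) and (F3), $H$ has a triangle with one live vertex in each arc. Record it and retire its vertices.

At the end we have $2m$ disjoint triangles, and each arc has one live vertex. These three vertices cut the original cycle into three open segments. Every presented edge joined consecutive live vertices, so none joins two different segments.

Each segment misses one of the arcs entirely. Hence every recorded triangle meets at least two segments, and some segment $X$ meets at least $4m/3$ triangles. Each of these has an edge from $X$ to another segment. Let the gates be the two live vertices bounding $X$, and let $Y$ consist of the remaining vertices. ∎

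We call the $m$ matching edges *hidden*.

### 4.2 Aligning Trees

The procedure decides which vertices are retired, so it controls the shape of each gadget. This matters because two trees of different shapes cannot always be superimposed with bounded treewidth (Alecu et al., 2024). We show that a small surplus of vertices removes the obstacle.

A *hierarchy* on a graph is a rooted binary tree of vertex sets in which the root is the whole vertex set and each internal set is partitioned by its two children. The *cut* of a set is the number of edges leaving it. The next lemma is a variant of the balanced decomposition trees of Bhatt and Leighton (1984).

**Lemma 4.2:** Let $T$ be a tree of maximum degree at most three with at least one marked node. Then $T$ has a hierarchy in which each leaf set has exactly one mark, each child has at least a quarter of the marks of its parent, and all cuts are at most 78.

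**Proof:** Let $U$ be a set with $w\ge4$ marks and cut at most 72. Give each node of $U$ two weights: its number of marks, and its number of edges leaving $U$. In any weighted forest, one can delete at most three nodes so that each remaining component has at most a quarter of the weight. Choose such nodes in $T[U]$ for both weights, and isolate them by cutting at most 18 edges. Each resulting piece has first weight at most $w/4$ and second weight at most 18.

Consider the polytope of fractional selections of pieces that take exactly half of each weight. It is nonempty, and an extreme point has at most two fractional coordinates. Rounding these to the nearest integer changes each total by at most the largest weight of a piece. The selected and unselected pieces thus split $U$ into two sets, each with at least $w/4$ marks and cut at most $36+18+18=72$.

Apply this recursively, starting from $V(T)$. From a set with two or three marks, split off one marked node at a time. This adds at most six to the cut. ∎

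For the rest of this section fix $0<\delta\le1/8$.

**Lemma 4.3:** (Alignment). Let $\tau$ be a rooted binary tree with $N$ leaves in which each child has at least a quarter of the leaves of its parent. Let $T$ be a tree of maximum degree at most three with $M\ge N^{1+20\delta}$ marked nodes. Then $T$ has a hierarchy of shape $\tau$ in which every leaf set contains a mark and all cuts are $O(\log(1/\delta))$.

**Proof:** Take the hierarchy of Lemma 4.2 and identify its leaves, from left to right, with the unit intervals of $[0,M]$. Its sets become intervals, which we call *basic*. Let $P_s$ be the set of endpoints of basic intervals of length at least $s$. Call an interval $I$ *aligned* if both its endpoints belong to $P_{\delta|I|}$.

We first show that an aligned interval $I$ has cut $O(\log(1/\delta))$. Let $J\ne[0,M]$ be a maximal basic interval in $I$. Its parent $J'$ has an endpoint $p$ of $I$ in its interior. The point $p$ is also an endpoint of a basic interval of length at least $\delta|I|$. That interval overlaps $J'$ and cannot contain it, so it lies inside $J'$. Hence
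$$\delta|I|\le|J'|\le4|J|\le4|I|.$$
The basic intervals with $p$ in their interior form a chain whose lengths grow by factors of at least $4/3$. So $I$ is a union of $O(\log(1/\delta))$ basic intervals, each of cut at most 78.

Next, for $1\le s\le M$, consecutive points of $P_s$ are at most $2s$ apart. To see this, take a unit interval and the smallest basic interval $J$ of length at least $s$ containing it. If $|J|\le2s$ we are done. Otherwise the child of $J$ containing the unit interval is shorter than $s$ and its sibling is longer than $s$, so both endpoints of that child are in $P_s$.

We now assign an aligned interval $I_u$ to each node $u$ of $\tau$, starting with $[0,M]$ at the root. Let $N_u$ be the number of leaves below $u$, and suppose that $|I_u|\ge N_u^{1+20\delta}$. There are two cases.

- **$\delta|I_u|\ge1$.** Find the point that divides $I_u$ in proportion to the leaf counts of the children, and split at the nearest point of $P_{\delta|I_u|}$. Both parts are aligned. A child with a fraction $\alpha\in[1/4,3/4]$ of the leaves receives length at least
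$$(\alpha-\delta)|I_u|\ \ge\ \alpha(1-4\delta)|I_u|\ \ge\ (\alpha N_u)^{1+20\delta},$$
because $1-4\delta\ge2^{-8\delta}\ge(3/4)^{20\delta}$. We continue recursively.
- **$\delta|I_u|<1$.** Every subinterval of $I_u$ with integer endpoints is aligned. Since $|I_u|\ge N_u$, we can finish the subtree so that each leaf receives at least one unit interval. ∎

**Lemma 4.4:** (Junction). Let $J_0,J_1,J_2$ be disjoint graphs of treewidth at most two. Suppose that $J_0$ has an even number $N\ge2$ of marked vertices, and that $J_1$ and $J_2$ each have at least $N^{1+20\delta}$. Then we can pair up the marks of $J_0$, and give each pair its own mark in $J_1$ and its own mark in $J_2$, so that the following holds. Joining both members of every pair to both of its assigned marks yields a graph of treewidth $O(\log(1/\delta))$.

**Proof:** Take a decomposition of each $J_i$ of width at most two on a tree $T_i$. By duplicating bags, we may assume that $T_i$ has maximum degree at most three and that each marked vertex has its own node whose bag contains it. Mark these nodes.

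Apply Lemma 4.2 to $T_0$, and let $\tau$ be the shape of the hierarchy. Apply Lemma 4.3 to $T_1$ and $T_2$ with this shape. Number the leaves of $\tau$ from left to right. Pair the marks of $T_0$ at leaves $2a-1$ and $2a$, and assign to them marks of $T_1$ and $T_2$ at leaf $2a$. Let $T^*$ be the union of the three trees and the corresponding new edges.

Uniting the three hierarchies node by node gives a hierarchy on $T^*$. The leaves below a node are consecutive, so the node separates at most two pairs. All cuts are therefore $O(\log(1/\delta))$. Also, every leaf set induces a forest.

To decompose $T^*$, give each internal node of $\tau$ the bag consisting of the endpoints of all edges that leave either child. At each leaf attach a decomposition of its forest of width at most one, and add to all its bags the endpoints of the edges that leave the leaf set. An edge between two leaf sets has both ends in all bags along the path between those leaves. Thus we have a tree-decomposition of $T^*$ of width $O(\log(1/\delta))$.

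Finally, replace each node of $T^*$ in these bags by its own bag of at most three vertices. The nodes of $T^*$ containing a given vertex are connected, and the ends of any edge lie in equal or adjacent nodes. The result is therefore a tree-decomposition of the required graph. ∎

### 4.3 A Hidden Butterfly

**Proof of Theorem 3.1:** Let $N=2^h$. For each binary string $\sigma$ of length at most $h$, put $N_\sigma=N/2^{|\sigma|}$ and use Lemma 4.1 to create a gadget with sides $X_\sigma,Y_\sigma$ and $\lceil(2N_\sigma)^{1+20\delta}\rceil$ hidden edges. This takes $O(hN^{1+20\delta})$ vertices and edges.

We declare $N_\sigma$ hidden edges of gadget $\sigma$ *active*, starting with any $N$ for the empty string. Given the active edges of $\sigma$, with $|\sigma|<h$, apply Lemma 4.4 to the presented graphs on $Y_\sigma$, $X_{\sigma0}$ and $X_{\sigma1}$. In $Y_\sigma$ mark the ends of the active edges, and in the other two mark the ends of all hidden edges. Present the $2N_\sigma$ edges given by the lemma. The active edges of $\sigma0$ and $\sigma1$ are those whose ends were assigned to pairs.

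*The treewidth of $G$ is small.* Deleting all gates separates $G$ into the junction graphs, the $X$ side of the root, and the $Y$ sides of the leaves. Decompose each part, and add to all its bags the gates of the at most three gadgets that it meets. The gates of each gadget occur in exactly two of these decompositions, which we join by a tree edge. This gives $\mathrm{tw}(G)\le C\log(1/\delta)$ for an absolute constant $C$.

*The treewidth of $H$ is large.* We use the usual congestion argument for butterflies (Leighton, 1992). Contract each active edge to a node. A node of gadget $\sigma$ has one successor in each child gadget and two predecessors in the parent gadget. So there is a descending path from each of the $N$ root nodes to each of the $N$ leaf nodes. A node at depth $j$ lies on $2^j\cdot2^{h-j}=N$ of these $N^2$ paths.

If fewer than $N/2$ nodes are deleted, more than half of the paths survive. Some leaf node then remains connected to more than half of the root nodes. By (F4) and (F5), $\mathrm{tw}(H)+1\ge N/2$.

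Now take $\delta=2^{-k/C}$ and the largest $N$ for which the construction fits in $n$ vertices, leaving the others isolated. Then $N=\Omega(n^{1-20\delta}/\log n)$, and $20\delta\le2^{-k/(2C)}$ for large $k$. ∎

## 5. Randomized Procedures

An adversary who cannot see $H$ cannot locate the triangles of Lemma 4.1. Retiring a random part of the cycle still hides a fill edge with good probability, but this can be repeated only logarithmically many times. We compensate by recursion, replacing each vertex of the cycle by a copy of the previous construction. Each level multiplies the treewidth of $G$ by a constant and the forced width by a much larger factor.

### 5.1 Expanders and Modules

We use the monotone expanders of Bourgain and Yehudayoff (2013).

**Theorem 5.1:** (Bourgain and Yehudayoff). There are constants $d$ and $\eta>0$ such that, for all large $r$, there are strictly increasing partial maps $\psi_1,\dots,\psi_d$ from $[r]$ to $[r]$ with $|\bigcup_a\psi_a(A)|\ge(1+\eta)|A|$ whenever $|A|\le r/2$.

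Let $\mathcal E$ be the multigraph on $[r]$ with an edge, labeled $(a,i)$, from $i$ to $\psi_a(i)$ whenever the latter is defined. Each vertex meets at most $2d$ edges. *Deleting fewer than $\eta r/10$ edges from $\mathcal E$ leaves a component with at least $0.9r$ vertices.* Otherwise some union of components would have size in $(0.1r,\,0.5r]$, contradicting expansion.

Fix the constant $\gamma=\eta/(100d)$, an integer $B$ with $(B-2)^\gamma\ge8$, and $t=\lceil2\log B\rceil+1$. Let $r$ be a sufficiently large multiple of four, and put
$$M=2B^r,\qquad F_j=(\gamma r/2)^j.$$

A *module* of level $j$ is a random edge sequence on its own vertex set, with distinguished vertices called *terminals* that are indexed by $[r]^j$ and ordered lexicographically. The module of level zero is a single terminal.

**Definition 5.2:** At level zero, a set of terminals is *large* if it is nonempty. At level $j\ge1$, a set $L\subseteq[r]^j$ is *large* if $\{x:(i,x)\in L\}$ is large for at least $0.9r$ values of $i$. A module is *sound* if the subgraph of $H$ that it induces, after deletion of any set $S$ of fewer than $F_j$ vertices, has a component containing a large set of terminals. We call this component the *giant* for $S$. ∎

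By induction, any two large sets intersect. The giant is therefore unique. It can only shrink as $S$ grows, and only grow as $H$ grows. In particular, a sound module stays sound.

Divide the terminals into four *ports* according to the quarter of $[r]$ that contains the first coordinate. At level zero, each port is the single terminal. To *link* two modules of the same level, present the order-preserving perfect matching between an unused port of each.

*A link has an edge between any two large sets.* This is clear at level zero. At higher levels $r/4>2\cdot0.1r$, so some pair of matched first coordinates has large sections on both sides, and these sections intersect.

### 5.2 The Construction

The module of level $j$ is built from independent modules of level $j-1$, which we call *cells* and present one after another. The cells and the links between them form a graph, the *skeleton*.

To build a *ring*, present $M$ cells, link them into a cycle, and divide the cycle into two halves. Then play rounds $i=1,\dots,r$ as follows.

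1. Divide each half into $B$ equal arcs, giving $P_1,\dots,P_B,Q_1,\dots,Q_B$ in cyclic order.
2. Draw $b$ uniformly from $\{2,\dots,B-1\}$ and retire the two paths
$$L_i=P_{b+1}\cdots P_BQ_1\cdots Q_{b-1},\qquad R_i=Q_{b+1}\cdots Q_BP_1\cdots P_{b-1}.$$
3. If $i<r$, link the last cell of $P_b$ to the first of $Q_b$, and the last of $Q_b$ to the first of $P_b$. These two arcs are the new halves.

The four cells linked in step 3 are retired in the next round, so a ring has maximum degree three. Two cells are never retired. Among the others, the only links outside the paths $L_i$ and $R_i$ join the two ends of $L_i$ to $L_{i+1}$, and the two ends of $R_i$ to $R_{i+1}$.

For each $a\in[d]$, build $t$ rings of *type* $a$, one after another. Then, for each $i\in[r]$, build a linked path $Z_i$ of $2dt+1$ cells, and let $z_i$ be one of its ends. For each ring of type $a$ and each $i$ in the domain of $\psi_a$, link a cell of $L_i$ to $Z_i$ and a cell of $R_i$ to $Z_{\psi_a(i)}$. Use a different cell of the $Z$ paths for every link, and never use a cell $z_i$. The skeleton has maximum degree at most four, so there are enough ports. Terminal $(i,x)$ of the new module is terminal $x$ of $z_i$.

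**Lemma 5.3:** There is a constant $C$, independent of $r$ and $j$, such that the module of level $j$ has at most $2^{Crj}$ vertices and always has a tree-decomposition with bags of size at most $C^j$.

**Proof:** Each level uses $dtM+r(2dt+1)=2^{O(r)}$ cells, which gives the first claim. For the second, we prove by induction that the decomposition can also be given a *spine*: a path that visits, in order, distinct nodes whose bags contain the successive terminals.

We first order the skeleton. Extend each $\psi_a$ to a nondecreasing map $\bar\psi_a:[r]\to[r]$. List the $2dt$ unretired ring cells first. Then, for $i=1,\dots,r$, list the path $Z_i$, the path $L_i$ of every ring, and, in increasing order of $i'$, the paths $R_{i'}$ with $\bar\psi_a(i')=i$, where $a$ is the type of the ring.

In each ring the $L$ paths appear in order, as do the $R$ paths. All links to $Z_i$ stay within stage $i$ of the list. Hence only $O(dt)$ links leave any prefix. This yields a path-decomposition of the skeleton with bags of size at most a constant $C_0$, in which bags containing $z_i$ and its unique neighbor occur in the order of $i$.

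Suppose the cells have decompositions with spines and with bags of size at most $w$. In each cell $v$, delete three spine edges to obtain four subtrees, one for each port. (At level zero, use four copies of the single bag.) Let $D_v$ be the union of three bags, one incident to each deleted edge. Then $|D_v|\le3w$, and any other vertex of the cell occurs in just one subtree.

For each link, merge the subtrees of its two ports. To do so, walk along both spines so that matched terminals are visited together, take unions of the current bags, and keep all side branches. The merged bags have size at most $2w$ and cover the link. Call the merged subtrees and the subtrees of unused ports *pieces*.

Assign each piece to a skeleton bag that contains its one or two cells, and concatenate the spines of the pieces in the order of these bags. The four pieces of $z_i$ can be assigned to the same bag and placed consecutively in port order, with $i$ increasing. Finally, add $D_v$ to all bags of every piece whose skeleton bag contains $v$. These pieces are consecutive, so we obtain a tree-decomposition with a spine. Its bags have size at most $(2+3C_0)w$. ∎

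### 5.3 Soundness

**Lemma 5.4:** Against any deterministic procedure, and conditioned on any earlier history, the module of level $j$ is sound on completion with probability at least $1-M^{-2}$.

**Proof:** The case $j=0$ is immediate. Let $j\ge1$ and $F=F_{j-1}$. Say that a vertex set *spares* a cell if it contains fewer than $F/2$ of the cell's vertices. Giants below are taken within individual cells.

*One round.* Consider a ring whose cells are all sound, and consider $H$ just before $b$ is drawn in round $i$. Call a value $b$ *bad* if some set $S$ spares all cells of the resulting $L_i$ and $R_i$, and yet no edge of $H$ joins a giant for $S$ in $L_i$ to a giant for $S$ in $R_i$. We claim that at most one value is bad.

Suppose that $b\ne b'$ are both bad, with witnesses $S$ and $S'$. We may assume that each witness lies within the cells that it is required to spare. Then $S\cup S'$ has fewer than $F$ vertices in every cell. So every live cell has a giant for $S\cup S'$, and consecutive giants are joined by edges.

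Delete all other vertices, and contract the giants in each of the $2B$ arcs to a single vertex. By (F1) and (F2), the result contains a triangulation of the polygon $P_1\cdots P_BQ_1\cdots Q_B$. The diagonals $P_bQ_b$ and $P_{b'}Q_{b'}$ cross, so one of them, say the first, is absent from this triangulation. Some diagonal of the triangulation must then cross it. This gives an edge of $H$ between giants in the paths $L_i$ and $R_i$ determined by $b$. The giants for $S\cup S'$ lie inside those for $S$, which contradicts the choice of $S$.

*Failure probabilities.* A ring *fails* if one of its cells is unsound on completion, or if more than $\gamma r$ rounds draw a bad value. Given any earlier history, this has probability at most
$$M\cdot M^{-2}+2^r(B-2)^{-\gamma r}\le M^{-1}+4^{-r}\le2^{-r}.$$
The probability that all $t$ rings of some type fail is thus at most $d\,2^{-rt}$. The probability that more than $\gamma r$ of the paths $Z_i$ contain an unsound cell is at most $2^r\big((2dt+1)M^{-2}\big)^{\gamma r}$. For large $r$, each of these is at most $M^{-2}/2$. Assume that neither event occurs, and select a ring of each type that did not fail.

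*The new giant.* Let $|S|<F_j=\gamma rF/2$. Then $S$ spares all but fewer than $\gamma r$ cells. Delete edge $(a,i)$ from $\mathcal E$ if round $i$ of the selected ring of type $a$ drew a bad value. Delete it also if one of $L_i$, $R_i$, $Z_i$, $Z_{\psi_a(i)}$ contains a cell that is unsound or not spared. Bad rounds, unsound cells and unspared cells together remove at most
$$d\gamma r+2d\gamma r+2d\gamma r<\eta r/10$$
edges. A component with at least $0.9r$ vertices therefore remains.

For each remaining edge $(a,i)$, the giants of $z_i$ and $z_{\psi_a(i)}$ are connected in $H-S$, through the giants along $Z_i$, $L_i$, $R_i$ and $Z_{\psi_a(i)}$. So the giants of at least $0.9r$ cells $z_i$ lie in one component of the module, and this component contains a large set of terminals. ∎

**Proof of Theorem 3.2:** In a sound module of level $j$, the giants for all sets of fewer than $F_j$ vertices pairwise intersect. By (F3), every tree-decomposition of $H$ has a bag that meets them all. This bag has at least $F_j$ vertices, since otherwise it would miss its own giant. Hence $\mathrm{tw}(H)\ge F_j-1$.

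Take $j=\lfloor\log k/\log C\rfloor$, and let $r$ be the largest multiple of four with $Crj\le\log n$. By Lemma 5.3 the module fits in $n$ vertices and has treewidth at most $k$. We have $r=\Omega(\log n/\log k)$. If $c$ is small and $k_0$ is large, then $r$ is large enough for the construction, and
$$F_j-1\ge(\log n/\log k)^{j/2}\ge(\log n/\log k)^{c\log k}.$$
Lemma 5.4 applies to every fixed outcome of the random choices of the procedure. Averaging, as in Yao (1977), gives a single sequence on which the bound holds with probability at least $1-M^{-2}\ge0.99$. ∎

## 6. Graphs of Treewidth Two

We now prove the two halves of Theorem 3.3.

### 6.1 A Deterministic Lower Bound

There is a constant $0<\alpha\le1$ such that, for all large even $M$, some cubic graph $W$ on $[M]$ has treewidth at least $\alpha M$. Cubic expanders have this property (Grohe and Marx, 2009).

**Lemma 6.1:** The adversary can force any deterministic procedure to width $\Omega(M)$ with an outerplanar graph on $O(M^3)$ vertices.

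**Proof:** Put $\ell=M^2$, and present a cycle made of $M$ arcs with $\lceil3/\alpha\rceil(\ell+1)$ vertices each. Process the edges $ij$ of $W$ in turn, skipping an edge if arc $i$ or arc $j$ has no live vertex. Otherwise choose live vertices $u,v$ in these arcs, and a triangulation $\Delta\subseteq H$ of the live polygon. If $\Delta$ has a $u$–$v$ path with at most $\ell+1$ vertices, record it and retire its vertices. At most $3M(\ell+1)/2$ vertices are ever retired, so at most $\alpha M/2$ arcs are exhausted. There are two cases.

- **At some step no such path exists.** For each $s\in[\ell]$, the vertices at distance $s$ from $u$ in $\Delta$ separate $u$ from $v$. By (F1) they contain a separating clique, and hence a diagonal between the two $u$–$v$ sides of the polygon. We obtain $\ell$ disjoint non-crossing diagonals $x_sy_s$, which we number in order along both sides. Present the edges $y_sx_{s+M}$ for $s\le\ell-M$, and stop. These edges do not cross, so $G$ is outerplanar. Contracting each $x_sy_s$, and shortening the paths between consecutive $x_s$, gives a minor of $H$ on $[\ell]$ in which $s$ is adjacent to $s+1$ and $s+M$. It contains the $M\times M$ grid.
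- **The path always exists.** Delete from $W$ the vertices whose arcs were exhausted. The remaining graph $W'$ has treewidth at least $\alpha M/2$. For each vertex $i$ of $W'$, let $U_i$ be arc $i$ together with the paths recorded for the edges $ij$ of $W'$ with $j>i$. Each $U_i$ is connected in $H$, the sets of adjacent vertices intersect, and no vertex lies in more than two sets. Replacing each bag of a decomposition of $H$ by the indices of the sets that it meets gives a decomposition of $W'$. Hence $2(\mathrm{tw}(H)+1)\ge\alpha M/2$. ∎

### 6.2 Random-source Triangulation

Our procedure follows the block structure of the update of Elidan and Gould (2008). A *block* is a maximal biconnected subgraph or a bridge. As in their update, we join the entry and exit vertices of each block on the way between the ends of the new edge. We then triangulate each resulting cycle from a single source, chosen by a random ranking.

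The procedure keeps an auxiliary graph $K$ and a collection of cycles of $K$, called *faces*. Neither depends on the ranking. Every edge added to $K$ is also added to $H$.

**Algorithm 1:** RandomSourceUpdate

```
Initially: rank the vertices uniformly at random; K and H have no edges.
On an edge uv that is not in K:
1  if u and v lie in different components of K then add uv to K and return
2  let u = c_0, c_1, ..., c_q = v, where c_1, ..., c_{q-1} are the
     cut-vertices of K that separate u from v, in order
3  foreach i such that c_{i-1}c_i is not in K do
4      add it to K, and split the face containing both its ends into two faces
5  if q >= 2 then add uv to K, and make c_0 c_1 ... c_q a new root face
6  foreach new face do
7      in H, join its top-ranked vertex to all its other vertices
```

To *glue* two graphs is to identify an edge, or a vertex, of one with that of the other. Gluing chordal graphs gives a chordal graph and creates no new cliques.

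**Lemma 6.2:** If the final graph $G$ has treewidth at most two, then the face in line 4 always exists. Moreover, each block of $K$ other than a bridge is obtained by repeatedly gluing root faces, each with non-crossing diagonals, along edges.

**Proof:** We argue by induction, maintaining also that $\mathrm{tw}(K\cup G)\le2$. Let $x=c_{i-1}$ and $y=c_i$ be nonadjacent. They lie in a common block $D$, and $K+uv$ has an $x$–$y$ path through $uv$ with no internal vertex in $D$.

By the induction hypothesis, $D$ is also obtained by gluing its current faces along edges. If no face contained both $x$ and $y$, the ends of some glued edge $ab$ would separate them in $D$. As $D$ is biconnected, the components of $D-\{a,b\}$ containing $x$ and $y$ would each be adjacent to both $a$ and $b$. Together with $ab$ and the outside path, this would give a $K_4$ minor, which is impossible. So $xy$ is a diagonal of a face.

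Unless $xy=uv$, the vertices $x$ and $y$ are nonadjacent in $K+uv$ and joined by three internally disjoint paths. They must then share a bag in every decomposition of $K\cup G$ of width two, since otherwise at most two vertices would separate them (compare Bodlaender, 2003). Adding $xy$ therefore preserves $\mathrm{tw}(K\cup G)\le2$. Finally, line 5 glues $q$ distinct blocks to distinct edges of the new root face, which preserves the stated structure. ∎

The *descendants* of a face are the face itself and all faces obtained from it by splitting. For a face $A$, current or past, let $H_A$ consist of the sides of its descendants and the edges added for them in line 7. Let $h(A)$ be the largest number of distinct top-ranked vertices along a chain of successive descendants of $A$.

**Lemma 6.3:** At all times, $H_A$ is chordal and its cliques have at most $h(A)+2$ vertices.

**Proof:** We use induction on the length of $A$. Let $x$ be its top-ranked vertex, and let $A_1,\dots,A_p$ be its maximal descendants that avoid $x$. Then $h(A_i)\le h(A)-1$. The $A_i$ and the current descendants that contain $x$ dissect the polygon $A$, and each of the latter is triangulated from $x$. Gluing these triangulated faces and the graphs $H_{A_i}$ gives a chordal graph $H'$. The cliques of $H'-x$ have at most $h(A)+1$ vertices.

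Every descendant that contains $x$ uses $x$ as its source. Hence $H_A$ is $H'-x$ together with a vertex adjacent to all others. It is therefore chordal, and its cliques have at most $h(A)+2$ vertices. ∎

**Proof of Theorem 3.3:** The lower bound is Lemma 6.1. Algorithm 1 clearly takes polynomial time and never removes an edge from $H$. By Lemma 6.2, each nontrivial component of $H$ is obtained by gluing bridges and the graphs $H_A$ of root faces. By Lemma 6.3, $H$ is chordal and has width at most $h+1$, where $h$ is the largest $h(A)$, or zero if there is no face.

We bound $h$ by counting records, as in the analysis of randomized search trees (Seidel and Aragon, 1996). Fix a chain of faces, and list the vertices so that each face in the chain is a prefix. Every top-ranked vertex in the chain outranks all earlier vertices in the list. The list does not depend on the ranking, so position $i$ is such a record with probability $1/i$, independently of the others. The number $R$ of records satisfies
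$$\mathbb E[2^R]=\prod_{i=1}^n(1+1/i)=n+1.$$
A maximal chain is determined by its last face. The number of final faces is the cycle rank of $K$, which is at most $n$ because $\mathrm{tw}(K)\le2$. Thus $\mathbb E[2^h]\le n(n+1)$, and Jensen's inequality gives $\mathbb E[h]\le2\log(n+1)$. ∎

## 7. Discussion and Future Work

We determined the deterministic competitive ratio of online triangulation up to logarithmic factors, and showed that the randomized ratio is also polynomial. The difficulty that led Elidan and Gould (2008) from the single-source update to the zig-zag update therefore cannot be removed by further refinement. A learner whose width estimate must track the true treewidth on every edge sequence has to discard fill edges at some point. These are worst-case statements, and they are consistent with good behavior on the sequences that a particular search produces from data.

Several other methods maintain triangulations of a changing graph. Berry et al. (2006) add one vertex at a time and keep earlier fill edges. Our lower bounds extend to that model: present an edge $uv$ as a new vertex adjacent to $u$ and $v$, and contract it into $u$ in the triangulation. Flores et al. (2003) instead retriangulate the affected parts of a Bayesian network. Korhonen (2025), improving on Korhonen et al. (2023), maintains width $9k+8$ in amortized time $2^{O(k)}\log n$ per update by restructuring the decomposition. Theorem 3.1 shows that discarding fill edges is essential to any such guarantee. Its proof in fact bounds the treewidth of the union of all the triangulations used. So for a deterministic method that may delete fill edges, the same lower bound holds for its final width plus its number of deletions.

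Two questions remain open. The first is whether a single constant treewidth already forces deterministic width $n^{1-o(1)}$. The only polynomial loss in our proof is the surplus in Lemma 4.3. The second is whether randomization achieves polylogarithmic width for every fixed treewidth $k$. We proved this only for $k\le2$, and by Theorem 3.2 the exponent would have to grow at least as fast as $\log k$.
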